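# Local Norms in DeepGRAND: Spectral-Gap Thresholds for Feature Collapse under Reversible Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

DeepGRAND scales graph diffusion by the $\alpha$-th power of each column norm and adds a decay $\epsilon$, so that features vanish only polynomially fast. After normalization, generic features still collapse to a constant. We study how much is gained by taking the norm over other blocks, each made of a set of nodes and $k$ channels, and diffusing the scaled features. For fixed reversible attention on a connected graph and almost every input, we prove that: (i) for every partition of the nodes, the limiting normalized Dirichlet energy of the scaled features is at most $\alpha\epsilon$ if $k=1$, at most $\alpha\epsilon/(3+2\alpha)$ if $k=2$, and zero if $k\ge3$; (ii) when each node has its own norms, the features collapse whenever the spectral gap exceeds the same number. We also construct graphs on which an open set of inputs never collapses. They show that the first constant is exact when $\alpha\epsilon\le2$, and that the second is exact up to a factor $1+O(\alpha\epsilon)$.

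## 1 Introduction

Many graph neural networks (GNNs) propagate information by averaging over neighbors. GRAND (Chamberlain et al., 2021) turns this into a diffusion equation, in which time plays the role of depth. Repeated averaging makes nodes indistinguishable, which is the over-smoothing issue (Li et al., 2018; Oono & Suzuki, 2020). DeepGRAND (Nguyen et al., 2023) responds by slowing the diffusion as the feature norm shrinks. Its Proposition 3 bounds that norm above and below by powers of the depth. It is natural to ask whether norm scaling can also keep nodes distinguishable forever, and on which graphs.

### 1.1 Main contributions and outline

We embed DeepGRAND in a family of models that differ in the block over which the norm is taken. All of them obey two-sided polynomial norm bounds. We show the following.

1. For fixed reversible attention and almost every input, the scaled features retain normalized Dirichlet energy at most $\kappa_k\epsilon$. Here $k$ is the number of channels sharing a norm, and
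$$\kappa_1=\alpha,\qquad \kappa_2=\frac{\alpha}{3+2\alpha},\qquad \kappa_k=0\quad(k\ge3). \tag{1}$$
2. In the same setting with node-wise norms, a spectral gap above $\kappa_k\epsilon$ forces complete collapse.
3. Node-wise norms with $k\le2$ can prevent collapse at all depths. Our examples match the bounds exactly for $k=1$ and $\alpha\epsilon\le2$, and asymptotically as $\alpha\epsilon\to0$ for $k=2$.

**Organization.** Section 2 fixes the setting, and Section 3 shows that DeepGRAND itself collapses. Section 4 introduces block norms and states their limits. Section 5 gives the examples. Proofs are in Appendix A.

### 1.2 Related work

**Over-smoothing.** Scale-invariant measures were advocated by Di Giovanni et al. (2023) and Roth & Liebig (2024). Known remedies include gradient gating (Rusch et al., 2023), residual connections and batch normalization (Scholkemper et al., 2025), and Allen–Cahn forces (Wang et al., 2023). Our models have no source term, centering or repulsion.

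**Porous medium equations.** With entrywise norms, our model is a porous medium equation with absorption. Porous medium equations on graphs appear in Ibrahim & Gleich (2019) and Bianchi et al. (2022). The rescaling we use is classical (Aronson & Peletier, 1981). Sign-changing solutions on Euclidean domains are studied by Bonheure et al. (2020) and Brasco & Volzone (2020).

**Stable patterns and consensus.** Stable scalar patterns are impossible on convex domains but can occur on dumbbells (Casten & Holland, 1978; Matano, 1979). Conway et al. (1978) exclude patterns when the spectral gap exceeds the Lipschitz constant of the reaction term. In our profile equation that constant is infinite.

The closest result is that of Markdahl et al. (2018): unit vectors in $\mathbb R^k$, $k\ge3$, reach consensus almost globally on connected undirected graphs. Our case $k\ge3$ adapts their trace argument to variable lengths. Our cycle example is a discrete form of the finite-size Eckhaus calculation (Tuckerman & Barkley, 1990). The main new step is to prove that the stability thresholds of two nodes and of a long cycle bound those of every reversible graph.

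## 2 Background

**Notation.** Let $A=(a_{ij})$ be an irreducible right-stochastic matrix on $n\ge2$ nodes, with stationary distribution $\pi$. Put $L=I-A$ and $B=L+\epsilon I$. Throughout, $\alpha,\epsilon>0$ and $\beta=\alpha/(1+\alpha)$. The rows of a matrix $X$ are written $x_i$, and $|\cdot|$ is the Euclidean or Frobenius norm. We set $\langle X,Y\rangle=\sum_i\pi_i\,x_i\cdot y_i$, with norm $\|\cdot\|$.

### 2.1 Reversible attention and Dirichlet energy

The matrix $A$ is *reversible* if $\pi_ia_{ij}=\pi_ja_{ji}$. On undirected graphs, this covers random walks and single-head softmax attention with symmetric scores. In this case $L$ is self-adjoint, and its least positive eigenvalue $\gamma\le2$ is the *spectral gap*. The Dirichlet energy and its normalized form are
$$D(X)=\langle X,LX\rangle=\tfrac12\sum_{i,j}\pi_ia_{ij}|x_i-x_j|^2,\qquad R(X)=\frac{D(X)}{\|X\|^2}.$$
"Almost every input" refers to Lebesgue measure on $X(0)\in\mathbb R^{n\times d}$, with $A$ held fixed.

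### 2.2 Deep Graph Neural Diffusion

In DeepGRAND with time-independent attention, each column $z$ of $X$ solves
$$z'=-B\,(|z|^\alpha z). \tag{2}$$

## 3 Does DeepGRAND suffer from collapse?

Since (2) sends every feature to zero, we compare nodes after normalization.

**Definition 1.** *A trajectory collapses if the distance from $X(t)/\|X(t)\|$ to the space of matrices with equal rows tends to zero.*

**Proposition 1.** *Under (2), every input whose columns have nonzero $\pi$-means collapses. If $A$ is reversible, the distance is $O(t^{-\gamma/(\alpha\epsilon)})$.*

This is an elementary observation: a factor shared by all nodes only changes the clock. To do better, the factor must vary across the graph.

## 4 DeepGRAND with block norms

### 4.1 Model formulation

Partition the nodes into *regions* $S$, and the channels into groups of size $k$. Groups evolve independently, so we describe one group $X\in\mathbb R^{n\times k}$. Define
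$$r_S(X)^2=\frac1{\pi(S)}\sum_{i\in S}\pi_i|x_i|^2,\qquad \Phi(X)_i=r_S(X)^\alpha x_i\quad(i\in S).$$
We call $\Phi(X)$ the *scaled features*. The model is
$$X'=-B\,\Phi(X). \tag{3}$$
With one region and $k=1$, this is (2) with a $\pi$-weighted norm. The norms are *node-wise* if all regions are singletons, and *entrywise* if also $k=1$.

DeepGRAND's norm guarantee extends to the whole family, without reversibility.

**Proposition 2.** *Let $\nu(t)^{2+\alpha}=\sum_S\pi(S)r_S(X(t))^{2+\alpha}$ and $K=(\min_S\pi(S))^{-\alpha/(2+\alpha)}$. If $X(0)\ne0$, then*
$$\big(K(2+\epsilon)\alpha t+\nu(0)^{-\alpha}\big)^{-1/\alpha}\le\nu(t)\le\big(\epsilon\alpha t+\nu(0)^{-\alpha}\big)^{-1/\alpha}.$$

### 4.2 Theoretical limits of block norms

**Theorem 1.** *Let $A$ be reversible, and take any regions and any $k$. For almost every input, $(1+\alpha t)^{1/\alpha}X(t)$ converges to some $U\neq0$, and*
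$$\lim_{t\to\infty}R\big(\Phi(X(t))\big)\le\kappa_k\epsilon .$$
*In particular, if $k\ge3$, almost every input collapses.*

The bound does not depend on the graph or on the regions. Summing over groups gives the same bound at any width $d$. For node-wise norms we prove a stronger inequality.

**Theorem 2.** *Let $A$ be reversible and the norms node-wise. For almost every input, $V=\Phi(U)$ satisfies*
$$\|LV\|^2\le\kappa_k\epsilon\,\langle V,LV\rangle. \tag{4}$$
*Consequently, if $\gamma>\kappa_k\epsilon$, almost every input collapses.*

Thus, in this setting, escaping collapse with positive probability requires $\alpha\epsilon\ge\gamma$ when $k=1$, and $\alpha\epsilon\ge(3+2\alpha)\gamma$ when $k=2$. In the second case no exponent helps if $\epsilon\le2\gamma$.

**Remark 1.** The limit $U$ exists for every input. Both proofs use only that it is not linearly unstable for the rescaled flow. They therefore apply to every such limit, even if the reversible matrix $A$ was computed from the input.

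## 5 Examples without collapse

### 5.1 The constants cannot be improved

**Theorem 3.** *Use node-wise norms, and suppose that either*

*(a) $k=1$ and $0<\gamma<\min(\alpha\epsilon,2)$, or*

*(b) $k=2$ and $0<\gamma<\kappa_2\epsilon/(1+2\kappa_2\epsilon)$.*

*There are a symmetric stochastic matrix $A$ with spectral gap $\gamma$ and a nonempty open set of inputs with the following property. The limit $U$ is nonzero and has mean zero, and both $R(X(t))$ and $R(\Phi(X(t)))$ tend to $\gamma$.*

*For $k=1$, the same conclusion holds for every reversible $A$ whose gap $\gamma<\alpha\epsilon$ has a $\pm1$-valued eigenvector.*

Here the normalized features become orthogonal to the constants. Symmetric matrices are radial, so these examples satisfy the hypothesis of DeepGRAND's Proposition 3.

For instance, take entrywise norms and the simple random walk on $\{\pm1\}^d$. Its gap is $2/d$, and the coordinates are eigenvectors. If $\alpha\epsilon<2/d$, almost every input collapses. If $\alpha\epsilon>2/d$, then on an open set of $d$-channel inputs the rescaled features converge to a multiple of the standard embedding of the cube, which separates all nodes.

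### 5.2 Random inputs on clustered graphs

Escaping collapse can also be typical. The next result does not need reversibility.

**Proposition 3.** *Use entrywise norms and one channel. Suppose there are $m$ disjoint nonempty node sets, each of size at most $s$, whose nodes place weight at most $\beta\epsilon/4$ outside their own set. A uniformly random input in $\{\pm1\}^n$ collapses with probability at most $2(1-2^{-s})^m$.*

## 6 Conclusion

Taking DeepGRAND's norm locally can turn slow collapse into permanent separation. For fixed reversible attention, the constants (1) limit this improvement, and nothing survives when three or more channels share a norm. Our results concern infinite depth and make no claim about trained accuracy. We have not treated attention that evolves with the features, nor thresholds for non-reversible attention. The directed examples of Sidorenko & Thunberg (2026) on spheres suggest that the latter behave differently.

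## References

- Aronson, Peletier. Large time behaviour of solutions of the porous medium equation in bounded domains. *J. Differential Equations*, 1981.
- Bianchi, Setti, Wojciechowski. The generalized porous medium equation on graphs: existence and uniqueness of solutions with $\ell^1$ data. *Calc. Var. PDE*, 2022.
- Bonheure, Moreira dos Santos, Parini, Tavares, Weth. Nodal solutions for sublinear-type problems with Dirichlet boundary conditions. arXiv:2003.13587, 2020.
- Brasco, Volzone. Long-time behavior for the porous medium equation with small initial energy. arXiv:2011.04619, 2020.
- Casten, Holland. Instability results for reaction diffusion equations with Neumann boundary conditions. *J. Differential Equations*, 1978.
- Chamberlain et al. GRAND: Graph neural diffusion. *ICML*, 2021.
- Conway, Hoff, Smoller. Large time behavior of solutions of systems of nonlinear reaction-diffusion equations. *SIAM J. Appl. Math.*, 1978.
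- Di Giovanni et al. Understanding convolution on graphs via energies. *TMLR*, 2023.
- Ibrahim, Gleich. Nonlinear diffusion for community detection and semi-supervised learning. *WWW*, 2019.
- Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*, 1998.
- Lee, Panageas, Piliouras, Simchowitz, Jordan, Recht. First-order methods almost always avoid saddle points. arXiv:1710.07406, 2017.
- Li, Han, Wu. Deeper insights into graph convolutional networks for semi-supervised learning. *AAAI*, 2018.
- Markdahl, Thunberg, Gonçalves. Almost global consensus on the $n$-sphere. *IEEE Trans. Automat. Control*, 2018.
- Matano. Asymptotic behavior and stability of solutions of semilinear diffusion equations. *Publ. RIMS*, 1979.
- Nguyen et al. DeepGRAND: Deep graph neural diffusion. 2023.
- Oono, Suzuki. Graph neural networks exponentially lose expressive power for node classification. *ICLR*, 2020.
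- Roth, Liebig. Rank collapse causes over-smoothing and over-correlation in graph neural networks. *Proc. LoG*, 2024.
- Rusch et al. Gradient gating for deep multi-rate learning on graphs. *ICLR*, 2023.
- Scholkemper, Wu, Jadbabaie, Schaub. Residual connections and normalization can provably prevent oversmoothing in GNNs. *ICLR*, 2025.
- Sidorenko, Thunberg. Attracting rotations obstruct almost-global consensus on spheres over strongly connected graphs. arXiv:2610.28341, 2026.
- Tuckerman, Barkley. Bifurcation analysis of the Eckhaus instability. *Physica D*, 1990.
- Wang et al. ACMP: Allen-Cahn message passing with attractive and repulsive forces for graph neural networks. *ICLR*, 2023.
- Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 1996.

## A Technical proofs

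We use two known results.

**Fact 1** (Kurdyka, 1998; Wilkie, 1996). *If a $C^2$ function on a Euclidean space is definable in the real field with exponentiation, then every bounded trajectory of its gradient flow converges to a critical point.*

**Fact 2** (Lee et al., 2017, Theorem 2). *Let $F:\mathbb R^N\to\mathbb R^N$ be $C^1$ with everywhere invertible derivative. The points whose iterates converge to a fixed point at which $dF$ has spectral radius above $1$ form a null set.*

### A.1 Decay rates

*Proof of Proposition 1.* The solution is $z(t)=e^{-\epsilon\tau}e^{-\tau L}z(0)$, where $\tau(0)=0$ and $\tau'=|z|^\alpha$. As $\tau\to\infty$, the vector $e^{-\tau L}z(0)$ tends to $(\pi\cdot z(0))\mathbf 1\ne0$. Hence $(e^{\alpha\epsilon\tau})'=\alpha\epsilon|e^{-\tau L}z(0)|^\alpha$ stays between two positive constants. So $e^{\alpha\epsilon\tau}$ has order $t$, and each column collapses. For reversible $A$, the relative error is $O(e^{-\gamma\tau})$. ∎

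*Proof of Proposition 2.* The map $\Phi$ is the gradient of $\Psi=\sum_S\pi(S)r_S^{2+\alpha}/(2+\alpha)$. Therefore
$$(\nu^{-\alpha})'=\alpha\,\langle\Phi,B\Phi\rangle/\nu^{2+2\alpha}.$$
By Jensen's inequality and stationarity, $A$ is a contraction for $\|\cdot\|$. Thus $\epsilon\|\Phi\|^2\le\langle\Phi,B\Phi\rangle\le(2+\epsilon)\|\Phi\|^2$. Moreover, $\|\Phi\|^2=\sum_S\pi(S)r_S^{2+2\alpha}$ lies in $[\nu^{2+2\alpha},K\nu^{2+2\alpha}]$, by Jensen's inequality and $r_S^\alpha\le K\nu^\alpha$. Integration gives the claim. ∎

### A.2 Reduction to stable profiles

Suppose $r_S(V)>0$ for all $S$. Let $W$ multiply the rows in $S$ by $W_S=r_S(V)^{-\beta}$. Let $\Pi_S$ be the orthogonal projection onto the line spanned by the restriction of $V$ to $S$. We call $V$ a *profile* if
$$LV=(W-\epsilon)V, \tag{5}$$
and a *stable profile* if, in addition, for all $\xi\in\mathbb R^{n\times k}$,
$$Q(\xi):=D(\xi)-\langle\xi,(W-\epsilon)\xi\rangle+\beta\sum_SW_S\|\Pi_S\xi\|^2\ge0. \tag{6}$$

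**Lemma 1.** *Let $A$ be reversible.*

*(i) The limit $U=\lim(1+\alpha t)^{1/\alpha}X(t)$ always exists. For almost every input, $\Phi(U)$ is a stable profile.*

*(ii) Let $V$ be a stable profile. Suppose $Q$ is positive definite, or $k=2$ and $Q$ has a one-dimensional kernel. Then, on a nonempty open set of inputs, $U$ equals $WV$ up to a rotation of the channels.*

*Proof.* Put $e^{\alpha s}=1+\alpha t$ and $Y(s)=e^sX(t)$. Homogeneity gives
$$Y'=Y-B\Phi(Y)=-B\nabla J(Y),\qquad J(Y)=\Psi(Y)-\tfrac12\langle Y,B^{-1}Y\rangle. \tag{7}$$
This is a gradient flow for the inner product $\langle\cdot,B^{-1}\cdot\rangle$. The function $J$ is $C^2$, coercive and definable. By Fact 1, $Y$ converges to some $U$ with $U=B\Phi(U)$.

Let $H=d\Phi(U)$. The linearization $I-BH$ is similar to the self-adjoint operator $I-B^{1/2}HB^{1/2}$. Fact 2, applied to the time-one map, gives $H\succeq B^{-1}$ for almost every input. Since $H$ vanishes on any region where $U$ vanishes, there is no such region.

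For $V=\Phi(U)$ we have $W_S=r_S(U)^{-\alpha}$ and $U=WV$, which gives (5). On region $S$,
$$H=W_S^{-1}(I+\alpha\Pi_S),\qquad H^{-1}=W_S(I-\beta\Pi_S).$$
So $Q$ is the quadratic form of $B-H^{-1}$. It is nonnegative because $H\succeq B^{-1}$. This proves (i).

For (ii), $WV$ is a critical point of $J$. Simultaneous diagonalization shows that its Hessian $H-B^{-1}$ has the same inertia as $B-H^{-1}$. In the first case, $WV$ is a nondegenerate minimum. In the second, its rotations form a circle of critical points with positive definite transverse Hessian. Either way, nearby trajectories remain in a neighborhood containing no other critical points, and they converge by (i). ∎

### A.3 Proof of Theorem 1

By Lemma 1 and homogeneity, it suffices to prove $R(V)\le\kappa_k\epsilon$ for stable profiles. If $D(V)=0$, then $U=BV$ has equal rows and the trajectory collapses.

To *test with* a symmetric matrix field $M(v)$ means to sum (6) over $\xi^l_i=M(v_i)e_l$, $l=1,\dots,k$. Put $P(v)=|v|I-vv^\top/|v|$ and $P(0)=0$. If $v,v'$ form an angle $\theta$, expanding the Frobenius norm gives
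$$|P(v)-P(v')|^2=(k-1)(|v|-|v'|)^2+2|v||v'|\sin^2\theta. \tag{8}$$

**Case $k\ge3$.** Test with $P$. Since $P(v)v=0$, all $\Pi_S\xi^l$ vanish. By (5), $\sum_l\langle\xi^l,(W-\epsilon)\xi^l\rangle=(k-1)D(V)$. Hence (8) gives
$$0\le\sum_lQ(\xi^l)=-\sum_{i,j}\pi_ia_{ij}|v_i||v_j|(1-\cos\theta_{ij})(k-2-\cos\theta_{ij})\le0.$$
Each $\xi^l$ therefore lies in the kernel of $Q$, so $L\xi^l=(W-\epsilon)\xi^l$. Taking the trace shows that $p_i=|v_i|$ solves $Lp=(W-\epsilon)p$. A zero of $p$ would spread to all neighbors, so $p>0$ by irreducibility. Then
$$\sum_S\pi(S)(W_S-\epsilon)=\sum_i\pi_i\frac{(Lp)_i}{p_i}=\frac12\sum_{i,j}\pi_ia_{ij}\Big(2-\frac{p_i}{p_j}-\frac{p_j}{p_i}\Big)\le0.$$
With $\rho_0=\epsilon^{-1/\beta}$, we have $(W_S-\epsilon)(r_S(V)^2-\rho_0^2)\le0$. It follows that $D(V)=\sum_S\pi(S)(W_S-\epsilon)r_S(V)^2\le0$.

**Normalization for $k\le2$.** Set $c=1$ if $k=1$ and $c=3$ if $k=2$. Then $\lambda:=\kappa_k\epsilon=\beta\epsilon/(c-\beta)$. Divide $V$ by $(\epsilon+\lambda)^{-1/\beta}$, and divide $L,D,Q$ by $\lambda$. In the new units, write $y=r_S(V)$ and
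$$\omega=\frac c\beta(y^{-\beta}-1),\qquad w=1+\omega .$$
In (5) and (6), $W-\epsilon$ becomes $w$, and $\beta W_S$ becomes $c+\beta\omega>0$. Let $\mathbb E$ average over regions with weights $\pi(S)$. Since $D(V)=\mathbb E[y^2w]$, the goal is
$$\mathbb E[y^2\omega]\le0.$$
The quantity $(y^{-\beta}-1)/\beta$ is nondecreasing in $\beta$, and $-\log y\ge1-y$. Hence
$$c(1-y)\le\omega\le c(1-y)/y. \tag{9}$$
Put $\mu=\sum_{i\in S}\pi_i|v_i|/(\pi(S)y)\in[0,1]$. If $M(v)v=v$, then
$$\sum_l\|\Pi_S\xi^l\|^2=\frac{|\sum_{i\in S}\pi_iv_i|^2}{\pi(S)y^2}\le\pi(S)\mu^2. \tag{10}$$

**Case $k=1$.** Testing with $M=1$ gives $0\le\mathbb E[-w+1+\beta\omega]$, so $\mathbb E[\omega]\le0$. Since $\omega(y^2-1)\le0$, the goal follows.

**Case $k=2$.** Test with $M=I+P$, for which $|M(v)|^2=2+2|v|+|v|^2$. By (8), $\sum_lD(\xi^l)\le2D(V)=2\mathbb E[y^2w]$. Together with (10), this gives
$$0\le\mathbb E\big[w(y^2-2\mu y-2)+(3+\beta\omega)\mu^2\big].$$
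It therefore suffices to prove, for all $y>0$ and $\mu\in[0,1]$,
$$(3-\beta)y^2\omega+w(y^2-2\mu y-2)+(3+\beta\omega)\mu^2\le0.$$
The left side is convex in $\mu$, so we check the two endpoints using (9).

At $\mu=1$ it equals $(y-1)\big[(3-\beta)\omega(y+1)+w(y-1)\big]$.

- If $y\le1$, then $w(1-y)\le(1-y)+\omega\le2\omega$, so the bracket is nonnegative.
- If $y\ge1$, then $w(y-1)\le y-1\le-\omega y/3$, so the bracket is nonpositive.

At $\mu=0$ it equals $\omega\big((4-\beta)y^2-2\big)+y^2-2$.

- If $y\le1$, the factor multiplying $\omega\ge0$ is at most $2y^2$. The total is at most $-5y^2+6y-2<0$.
- If $y\ge1$, the factor multiplying $\omega\le0$ is at least $y^2$. The total is at most $-2y^2+3y-2<0$. ∎

### A.4 Proof of Theorem 2

The spectral theorem gives $\|LV\|^2\ge\gamma D(V)$, so (4) implies the collapse statement. For $k\ge3$, Theorem 1 gives $LV=0$. For $k\le2$, keep the normalization above, where now $y=|v_i|$. Inequality (4) becomes
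$$\mathbb E[y^2w\omega]\le0. \tag{11}$$

Let $y_0>1$ be the zero of $w$. At a row of largest norm, $wy^2=v_i\cdot(LV)_i\ge0$. Hence all rows lie in the ball $|v|\le y_0$, where $w\ge0$. Define $G(y)=yw(y)$. Then
$$G(1)=1,\qquad G(y_0)=0,\qquad G'=1-c+(1-\beta)\omega. \tag{12}$$

We use a vector form of the Stroock–Varopoulos argument. Write $\hat v=v/|v|$. Let $M(v)$ be symmetric with $M(v)v=f(|v|)v$, and let $Z(v)=h(|v|)\hat v$. Suppose both are Lipschitz on the ball and $C^1$ where $|v|\notin\{0,1\}$, and that at those points
$$|dM(v)\zeta|^2\le\zeta\cdot dZ(v)\zeta\qquad\text{for all }\zeta\in\mathbb R^k. \tag{13}$$
Cauchy–Schwarz along a segment gives $|M(v)-M(v')|^2\le(v-v')\cdot(Z(v)-Z(v'))$. By reversibility, $\sum_lD(\xi^l)\le\langle LV,Z(V)\rangle=\mathbb E[wyh]$. Testing with $M$ thus yields
$$\mathbb E[F]\ge0,\qquad F:=w\,(yh-|M|^2)+(c+\beta\omega)f^2. \tag{14}$$
We shall choose $M$ and $Z$ so that
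$$T:=(c-\beta)y^2w\omega+F\le0\qquad\text{on }(0,y_0]. \tag{15}$$
Then (14) and (15) imply (11).

**Case $k=1$.** Let $M=f(|v|)$. Take $f=1$ and $h=0$ for $y\le1$. Take $f=G$ and $h=\int_1^y(G')^2$ for $y\ge1$. Then (13) is an equality, and (12) gives
$$T=yGG'+Gh-G'f^2.$$
The function $G$ is concave, with maximum $1$ at $y=1$. For $y\le1$, this gives $T=G'(yG-1)\le0$. For $y\ge1$, concavity gives $h\le|G'|(1-G)$, so
$$T\le|G'|\,G\,\big(-y+(1-G)+G\big)\le0.$$

**Case $k=2$.** Take
$$M=2I-a(y)\hat v\hat v^\top,\qquad h=\frac{2a^2}{y},\qquad a(y)=\begin{cases}y,&y\le1,\\ 2-G(y),&1\le y\le y_0.\end{cases}$$
Thus $f=2-a$ and $|M|^2=f^2+4$.

We first check (13). In terms of the radial and tangential components of $\zeta$,
$$|dM\zeta|^2=(a')^2\zeta_r^2+\frac{2a^2}{y^2}\zeta_t^2,\qquad \zeta\cdot dZ\zeta=h'\zeta_r^2+\frac hy\zeta_t^2.$$
The tangential terms agree. With $z=a/y$, we need $h'=4za'-2z^2\ge(a')^2$. For $y<1$ this reads $2\ge1$. For $1<y\le y_0$ we have $\omega\in[-1,0]$, so $a'\in[2,3-\beta]$ by (12). Since $y\le a\le2$, we also have $z\in[1,2]$. Hence $h'\ge4a'-2\ge(a')^2$.

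It remains to check (15), where now
$$T=(3-\beta)y^2w\omega+w(2a^2-f^2-4)+(3+\beta\omega)f^2.$$

*For $y=1-\eta\le1$,* we have $f=1+\eta$, and expansion gives
$$T=4\eta^2+\omega\big[(3-\beta)y^2w-3-6\eta+\eta^2+\beta(1+\eta)^2\big].$$
By (9), $y^2w\le1+\eta-2\eta^2$. The bracket is therefore at most $-(3-\beta)\eta-(5-3\beta)\eta^2\le-2\eta$. Since $\omega\ge3\eta$, we obtain $T\le-2\eta^2$.

*For $y=1+\eta\in(1,y_0]$,* we have $f=yw$ and $y\omega=f-y$. Thus
$$T=w\big[\beta(f-y)^2+6fy-3y^2+f^2-8f+4\big].$$
By the mean value theorem, $f=1-m\eta$ for some $m\in[2,3-\beta]$. Substitution gives
$$T=w\eta^2\big[\beta(m+1)^2+m^2-6m-3\big].$$
The bracket is convex in $m$. It equals $9\beta-11<0$ at $m=2$, and $(\beta-2)^2(\beta-3)<0$ at $m=3-\beta$. Hence $T\le0$. ∎

### A.5 The examples

We return to the original units.

*Proof of Theorem 3.* Put $\rho=(\epsilon+\gamma)^{-1/\beta}$ and $b=\beta(\epsilon+\gamma)$. Any $V$ with $LV=\gamma V$ and all $|v_i|=\rho$ is a profile of mean zero, and $WV$ is a multiple of $V$. It remains to verify the hypothesis of Lemma 1(ii).

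(a) If $L\sigma=\gamma\sigma$ with $\sigma\in\{\pm1\}^n$, take $V=\rho\sigma$. Then $Q(\xi)=D(\xi)+(b-\gamma)\|\xi\|^2$, which is positive definite exactly when $\gamma<\alpha\epsilon$. For an example, take $\sigma$ balanced and $a_{ij}=(1+(1-\gamma)\sigma_i\sigma_j)/n$. This matrix has gap $\gamma$ for $n=2$, and for every even $n$ if $\gamma\le1$.

(b) The hypothesis says $\gamma<(1-2\gamma)\kappa_2\epsilon$, so $\gamma<1/2$. Let $n\ge6$ be the largest integer for which $\theta=2\pi/n$ satisfies $1-\cos\theta\ge\gamma$. By maximality and concavity of the sine, $1-\cos\theta<(7/6)^2\gamma<2\gamma$. Hence $\gamma<\kappa_2\epsilon\cos\theta$, which implies
$$b>\beta\gamma+(3-\beta)\gamma\sec\theta\ge\gamma(2+\sec\theta). \tag{16}$$
Put $\tau=\gamma/(1-\cos\theta)\le1$. On the $n$-cycle, let $a_{j,j\pm1}=\tau/2$ and $a_{jj}=1-\tau$. The eigenvalues of $L$ are $\tau(1-\cos m\theta)$, so the gap is $\gamma$.

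Identify $\mathbb R^2$ with $\mathbb C$, and take $v_j=\rho e^{\mathrm ij\theta}$. Write $\xi_j=(p_j+\mathrm iq_j)e^{\mathrm ij\theta}$ with $p,q$ real. Set
$$d_m=\tau\cos\theta\,(1-\cos m\theta),\qquad c_m=\tau\sin\theta\sin m\theta.$$
Parseval's identity and the symmetry $m\mapsto-m$ give
$$\begin{aligned}Q(\xi)&=\sum_{m\in\mathbb Z_n}\Big[(d_m+c_m)|\hat p_m+\mathrm i\hat q_m|^2+b|\hat p_m|^2\Big]\\&=\sum_{m\in\mathbb Z_n}\Big[(d_m+b)|\hat p_m|^2+d_m|\hat q_m|^2+2c_m\operatorname{Im}\big(\hat p_m\overline{\hat q_m}\big)\Big].\end{aligned}$$
The term $m=0$ is $b|\hat p_0|^2$. For $m\ne0$ we have $d_m>0$, and the term is positive definite provided
$$b>\frac{c_m^2}{d_m}-d_m=\tau\Big[\frac{\sin^2\theta}{\cos\theta}(1+\cos m\theta)-\cos\theta\,(1-\cos m\theta)\Big].$$
The right side is largest at $m=\pm1$, where it equals $\gamma(2+\sec\theta)$. By (16), $Q$ is nonnegative, and its kernel is the line on which $p=0$ and $q$ is constant. ∎

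*Proof of Proposition 3.* Multiplying the input by a positive constant only rescales time and amplitude. We may therefore assume that $v=\Phi(Y)$ in (7) starts with entries $\pm\rho_0$, where $\rho_0=\epsilon^{-1/\beta}$. Each $v_i$ is an increasing function of $Y_i$, and
$$Y_i'=|v_i|^{-\beta}v_i-\epsilon v_i-(Lv)_i.$$
The field points strictly into every cube $\max_j|v_j|\le\rho$ with $\rho>\rho_0$. So $|v_j|\le\rho_0$ at all times.

Let $C$ be one of the given sets. Suppose $v\ge\rho_0/3$ on $C$, with equality at $i\in C$. Then $(Lv)_i\le(\beta\epsilon/4)(4\rho_0/3)$, and
$$Y_i'\ge\frac{\epsilon\rho_0}3\,(3^\beta-1-\beta)>0.$$
Hence a set that starts entirely positive keeps $v\ge\rho_0/3$ forever. By symmetry, a set that starts entirely negative keeps $v\le-\rho_0/3$. If both kinds occur, the trajectory does not collapse. Each kind is absent with probability at most $(1-2^{-s})^m$. ∎
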